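# Approximate Equilibria for Influencing Opinions over Any Number of Phases with Bounded Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two camps invest in the nodes of a social network over $p$ phases of DeGroot–Friedkin dynamics, and the effect of an investment depends on the bias that a node carries into the phase. Dhamal, Ben-Ameur, Chahed and Altman treated equilibrium computation for two phases and nonnegative weights. We make $p$ part of the input, and allow weights of either sign that may change between phases. For every fixed total budget, we compute an $\epsilon$-equilibrium in time $2^{O(1/\sqrt\epsilon)}$ times a polynomial in the input size. The error is measured in units of the largest weighted multiphase Katz centrality. A randomized version is nearly linear in the network size if the weights are nonnegative and phase-independent, and each node's network weights have a sum bounded away from 1. For such signs and phase-independent weights, we show that inverse polynomial accuracy is NP-hard, even for a single camp with budget 2. For signed, phase-dependent weights, our dependence on $\epsilon$ is optimal under Gap-ETH, up to the constant in the exponent.

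## 1 Introduction

Electoral and marketing campaigns often run over many rounds. A person who is moved towards a camp in one round starts the next round closer to it, and is also more receptive to its further efforts. Investments made at different times therefore reinforce each other. A camp has to decide whom to approach, when, and with what share of its budget, while its competitor does the same.

Dhamal, Ben-Ameur, Chahed and Altman [1] model this as a zero-sum game. A good camp maximizes the sum of the final opinions, and a bad camp minimizes it. For two phases, their analysis goes through all pairs of nodes, one for each phase. With $n$ nodes and $p$ phases, the corresponding search has $n^p$ candidates. They name more phases, and faster algorithms for two camps, as directions for further work.

This paper addresses both directions for bounded budgets. The starting point is that a node has only a unit of weight to distribute, so many investments cannot all reinforce each other strongly. It follows that a camp loses little by using a few closely related investments, however long the campaign is. The number of such plans grows only linearly with $np$.

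## 2 Related Work

The underlying dynamics is due to Friedkin and Johnsen [3], and Proskurnikov et al. [4] study it on time-varying networks. The closest work to ours is [1] and its extended version [2]. Their main result concerns two phases, nonnegative weights and unrestricted budgets. It asserts that a Nash equilibrium can be found in polynomial time from a matrix game with $n^2+1$ strategies per camp. The budget splits behind an entry of that matrix depend on the nodes chosen by both camps. Here we use complete investment plans as strategies, so our guarantee holds against every deviation in the original game. Our proofs do not use their result.

Varma et al. [5], Etesami [6], and Bastopcu, Etesami and Başar [7] consider repeated campaigns under DeGroot dynamics. Their rules for investment differ from ours. In particular, the algorithms of [6] use concavity properties that the present game lacks.

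Among general methods, Stein, Ozdaglar and Parrilo [8] show that separable games, which include ours, have finitely supported equilibria. Grid search approximates a polynomial of fixed degree over a simplex [9], with error $O(1/r^2)$ at mesh $1/r$ for a constant depending on the polynomial [10]. Barman [11] approximates equilibria of sparse bimatrix games by enumerating small supports. In these schemes, the exponent of the dimension grows with the accuracy. Our transfers of budget between two coordinates follow Motzkin and Straus [12] and the pipage rounding of Ageev and Sviridenko [13]. We also use the familiar device of counting connected sets through their spanning trees.

We know of no earlier approximation scheme for this game that is polynomial in the number of phases. Call an instance *standard* if its weights are nonnegative and the same in all phases, as in the result of [1]. With $k$ denoting the total budget, our contributions are these.

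- For any number of phases and signed, phase-dependent weights, we compute an $\epsilon$-equilibrium in time $\exp(O((1+k)e^{k/2}/\sqrt\epsilon))$ times a polynomial in the input size (Theorem 1).
- For standard instances in which each node's network weights have a sum bounded away from 1, we make the dependence on the network size nearly linear (Theorem 2).
- We show that approximation is unavoidable when $p$ is part of the input. Inverse polynomial accuracy is NP-hard on standard instances with $k=2$ (Theorem 3).
- For signed, phase-dependent weights and integer $k\ge2$, we show that a factor $\exp(\Omega(2^{k/160}/\sqrt\epsilon))$ is necessary under Gap-ETH (Theorem 4).

## 3 Model

The network has node set $N$, with $n$ nodes and $m$ directed edges. The campaign has $p$ phases.

### 3.1 Parameters

**Bias and network effect.** Node $i$ starts with opinion $v_i^{(0)}\in[-1,1]$ and ends phase $q$ with opinion $v_i^{(q)}$. It gives weight $w_{ii}^0$ to its opinion from the previous phase, weight $w_{ij}$ to node $j$, and total weight $\theta_i$ to the camps.

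**Camp investments.** In phase $q$, the good and bad camps invest $x_i^{(q)}\ge0$ and $y_i^{(q)}\ge0$ on node $i$. Their totals over all nodes and phases are at most $k_g$ and $k_b$. We put $k=k_g+k_b$.

**Weight constraints.** As in [1], we require

$$|w_{ii}^0|+\sum_j|w_{ij}|+|\theta_i|\le1,\qquad \sum_j|w_{ij}|<1. \tag{1}$$

In a *general* instance, the weights may have either sign and may depend on the phase, subject to (1) in each phase. We omit their phase index. The input $I$ lists rational weights for every phase, so its length satisfies $|I|\ge np$.

**Matrix forms.** We write $\mathbf w=(w_{ij})$, $W^0=\operatorname{diag}(w_{ii}^0)$, $\Theta=\operatorname{diag}(\theta_i)$ and $\Delta=(\mathbf I-\mathbf w)^{-1}$.

### 3.2 Opinion Update Rule

Following the dependency setting of [1], the weighted bias $h_i^{(q)}=w_{ii}^0v_i^{(q-1)}$ determines how $\theta_i$ is shared between the camps. The net campaign input to node $i$ is

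$$z_i^{(q)}=\frac{1+h_i^{(q)}}2\,x_i^{(q)}-\frac{1-h_i^{(q)}}2\,y_i^{(q)}. \tag{2}$$

Within the phase, opinions converge to the solution of

$$v^{(q)}=\mathbf w v^{(q)}+W^0v^{(q-1)}+\Theta z^{(q)}. \tag{3}$$

The good camp receives $u(x,y)=\sum_i v_i^{(p)}$, and the bad camp receives $-u(x,y)$. The camps choose their entire plans simultaneously, and may randomize.

## 4 Problem Formulation

Call a pair $a=(i,q)$ a *slot*. Write $b\prec a$ if $b$ belongs to a strictly earlier phase than $a$, and let $e_a$ be the unit vector of slot $a$. If we regard $z$ as a free input in (3), all opinions are affine in $z$. Hence

$$h=c+Lz,\qquad u=u_0+\rho^\top z, \tag{4}$$

where $c,L,u_0,\rho$ do not depend on the investments and can be computed in polynomial time.

**Lemma 1.** *For all slots $a,b$,*

$$|c_a|\le1,\qquad \sum_{b}|L_{ab}|\le1,\qquad L_{ab}=0\ \text{ unless } b\prec a. \tag{5}$$

*Proof.* Suppose $\|z\|_\infty\le1$ and $\|v^{(q-1)}\|_\infty\le1$. Let $i$ maximize $|v_i^{(q)}|$, and put $\beta=\sum_j|w_{ij}|<1$. By (1) and (3), $|v_i^{(q)}|\le\beta|v_i^{(q)}|+1-\beta$, so $\|v^{(q)}\|_\infty\le1$. By induction, $|h_a|\le1$ whenever $\|z\|_\infty\le1$. This gives $|c_a|+\sum_b|L_{ab}|\le1$. Finally, a bias depends only on earlier phases. ∎

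**Multiphase Katz centrality and the unit of error.** For phase-independent weights, the centralities of [1] are $(r^{(t+1)})^\top=\mathbf 1^\top(\Delta W^0)^t\Delta$, and

$$\rho_{(i,q)}=\theta_i\,r_i^{(p-q+1)},\qquad L_{(i,q),(j,q')}=\big((W^0\Delta)^{q-q'}\big)_{ij}\theta_j\quad(q'<q). \tag{6}$$

For any instance, put $R=\max_a|\rho_a|$. We assume $R>0$, since otherwise $u$ is constant. A pair of mixed strategies is an *$\epsilon$-equilibrium* if neither camp can gain more than $\epsilon R$ by deviating.

The proof of Lemma 1 gives $R\le n$, so a deviation improves the average opinion by at most $\epsilon$. Also $u(e_a,0)-u(0,e_a)=\rho_a$. Thus, if both budgets are at least 1, the error is at most $\epsilon$ times the range of $u$.

**Interaction between slots.** Let $|L|$ be the entrywise absolute value of $L$, and define

$$\Gamma=\Big(1+\frac k{2p}\Big)^p\le e^{k/2},\qquad Q=\frac{2p\,\mathbf I+k|L|}{2p+k},\qquad K=Q^p|L|. \tag{7}$$

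The matrix $K$ is nonnegative, has row sums at most 1, and has $K_{ab}=0$ unless $b\prec a$. We call any matrix with these three properties an *interaction matrix*, and write $\bar K_{ab}=K_{ab}+K_{ba}$. The matrix in (7) bounds the interaction of two investments at every strategy profile.

**Lemma 2.** *Let $u$ be defined by (2) and (4), with $c$ and $L$ satisfying (5). Then $u$ is a polynomial, and at every feasible $(x,y)$,*

$$\Big|\frac{\partial u}{\partial x_a}\Big|\le R\Gamma,\qquad \Big|\frac{\partial^2u}{\partial x_a\partial x_b}\Big|\le R\Gamma^2\bar K_{ab}.$$

*Moreover, $u$ is affine in each $x_a$. The same statements hold for $y$.*

*Proof.* Put $t_a=(x_a+y_a)/2$ and $D=\operatorname{diag}(t_a)$. Then

$$z=\tfrac12(x-y)+D(c+Lz). \tag{8}$$

Since $DL$ is nilpotent, $z$ and $u$ are polynomials. Let $t^{(q)}$ be the sum of $t_a$ over phase $q$. The AM–GM inequality gives $\prod_q(1+t^{(q)})\le\Gamma$.

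Define $\phi^\top=\rho^\top(\mathbf I-DL)^{-1}$. We have

$$|z_a|\le t_a(1+|h_a|),\qquad 1+|h_a|\le2+\sum_{b\prec a}|z_b|,\qquad |\phi_a|\le R+\sum_{b\succ a}t_b|\phi_b|.$$

Forward and backward induction on the phases give, for $a$ in phase $q$,

$$1+|h_a|\le2\prod_{q'<q}(1+t^{(q')}),\qquad |\phi_a|\le R\prod_{q'>q}(1+t^{(q')}),\qquad 2+\|z\|_1\le2\Gamma. \tag{9}$$

Differentiating (8), we get

$$\frac{\partial z}{\partial x_a}=\frac{1+h_a}2(\mathbf I-DL)^{-1}e_a,\qquad \frac{\partial u}{\partial x_a}=\frac{1+h_a}2\,\phi_a .$$

The first bound now follows from (9). The factor $h_a$ depends only on earlier phases, and $\phi_a$ only on later ones. So all second derivatives within one phase vanish. For $b\prec a$,

$$\frac{\partial^2u}{\partial x_a\partial x_b}=\frac14\,\phi_a(1+h_b)\big[L(\mathbf I-DL)^{-1}\big]_{ab},$$

and $|\phi_a(1+h_b)|\le2R\Gamma$ by (9).

For $j\ge1$, a nonzero term of $[L(DL)^j]_{ab}$ contains the factors $t_d$ of $j$ slots $d$ in distinct phases. Their product is at most $(k/2j)^j\le\binom pj(k/2p)^j$. Hence, entrywise,

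$$|L(\mathbf I-DL)^{-1}|\le\sum_{j=0}^p\binom pj\Big(\frac k{2p}\Big)^j|L|^{j+1}=\Gamma K .$$

This proves the second bound. For $y$, replace each factor $1+h$ by $-(1-h)$. ∎

## 5 Multiphase Strategies

We first build a short list of plans that contains a nearly optimal plan for one camp. The list depends only on the interaction matrix and the accuracy. It will therefore work against every strategy of a competitor.

### 5.1 The Case of a Single Camp

Describe a plan by its budget shares, that is, by a point of $\Sigma=\{\xi\ge0:\sum_a\xi_a\le1\}$. Fix an integer $s\ge2$ and any interaction matrix $K$. Call a polynomial $F$ *admissible* if it is affine in each coordinate and satisfies, on $\Sigma$,

$$|\partial_aF|\le1,\qquad |\partial_a\partial_bF|\le\bar K_{ab}+s^{-2}.$$

By Lemma 2, a suitably scaled utility is admissible. The extra $s^{-2}$ will let us compute $K$ approximately. We use two observations.

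**Weak pairs.** Any $d\ge2$ slots include a pair with $\bar K_{ab}\le2/d$. Indeed, within these slots the row of an earliest slot is zero. So the sum of $\bar K_{ab}$ over the $\binom d2$ pairs is at most $d-1$.

**Transfers.** Let $a\ne b$ and $\alpha,\beta\ge0$. Suppose that $\xi^+=\xi+\alpha(e_a-e_b)$ and $\xi^-=\xi-\beta(e_a-e_b)$ lie in $\Sigma$. Along this line, $F$ is quadratic with leading coefficient $-\partial_a\partial_bF$. If $\alpha+\beta>0$, then

$$\frac{\beta F(\xi^+)+\alpha F(\xi^-)}{\alpha+\beta}=F(\xi)-\alpha\beta\,\partial_a\partial_bF(\xi).$$

So moving to the better of $\xi^+$ and $\xi^-$ loses at most

$$\alpha\beta(\bar K_{ab}+s^{-2}). \tag{10}$$

This is trivially true also when $\alpha=\beta=0$.

Put $\lambda=16/s^3$. For slots $a_0\succ a_1\succ\dots\succ a_\ell$, define

$$\Pi(a_0,\dots,a_\ell)=\prod_{j=1}^{\ell}\ \sum_{i<j}K_{a_ia_j}.$$

Call this sequence *cohesive* if it has fewer than $s$ slots and, for every $1\le j\le\ell$,

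$$K_{a_0a_j}\ge\lambda,\qquad \Pi(a_0,\dots,a_j)\ge\lambda^j(j!)^3 .$$

**Lemma 3.** *For every admissible $F$, there is $\xi\in\Sigma$ with $F(\xi)\ge\max_\Sigma F-25/s^2$ whose support is empty or forms a cohesive sequence.*

*Proof.* Start at a maximizer. While the support has a pair with $\bar K_{ab}\xi_a\xi_b\le\lambda$, take a pair minimizing this product, and transfer with $\alpha=\xi_b$ and $\beta=\xi_a$. Each step removes one slot from the support.

Suppose the support has $d\ge2$ slots. Its $\lfloor d/2\rfloor+1$ lightest slots each have share at most $2/d$, and they include a pair with $\bar K_{ab}\le4/d$. So the minimum product is at most $16/d^3$. The process therefore ends with fewer than $s$ slots, and the products used sum to at most

$$s\lambda+\sum_{d>s}\frac{16}{d^3}\le\frac{24}{s^2}.$$

Each step increases $\sum_a\xi_a^2$ by $2\xi_a\xi_b$. Hence the quantities $\xi_a\xi_b$ sum to at most $1/2$ over all steps. By (10), the total loss is at most $25/s^2$.

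At the end, every pair in the support has $\bar K_{ab}\xi_a\xi_b>\lambda$. The slots thus lie in distinct phases and can be ordered as $a_0\succ\dots\succ a_\ell$, with $K_{a_0a_j}\ge\lambda$ for $j\geq 1$. By the Cauchy–Schwarz inequality,

$$\sum_{i<j}K_{a_ia_j}\ge\frac\lambda{\xi_{a_j}}\sum_{i<j}\frac1{\xi_{a_i}}\ge\frac{\lambda j^2}{\xi_{a_j}}.$$

Multiplying these bounds and using $\xi_{a_1}\cdots\xi_{a_j}\le j^{-j}\le1/j!$ gives the condition on $\Pi$. ∎

**Lemma 4.** *There are at most $np\,4^{-\ell}(s^\ell/\ell!)^3$ cohesive sequences with $\ell+1$ slots.*

*Proof.* Fix $a_0$ and expand the product $\Pi(a_0,\dots,a_\ell)$. A term chooses a parent $a_i$, with $i<j$, for every $a_j$ with $j\ge1$. It thus corresponds to a tree on these slots rooted at $a_0$, and equals the product of $K_{\text{parent},\text{child}}$ over the edges. The tree determines both the sequence and the term.

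There are at most $4^\ell$ unlabelled rooted trees with $\ell$ edges. For each of them, the total weight of all labellings with root $a_0$ is at most 1. To see this, sum over the label of a leaf using the row sums of $K$, remove the leaf, and repeat.

So the values of $\Pi$ over all sequences of this length starting at $a_0$ sum to at most $4^\ell$. Each cohesive sequence contributes at least $\lambda^\ell(\ell!)^3$, and there are $np$ choices of $a_0$. ∎

It remains to discretize the budget split. We use a coarse grid while many shares are undecided, since a weak pair is then available.

**Lemma 5.** *Let $C=\min\{e^s,(1+s)^p\}$. There is a set $S\subseteq\Sigma$, depending only on $K$ and $s$, such that $|S|\le2np\,C^5$ and*

$$\max_SF\ge\max_\Sigma F-27/s^2$$

*for every admissible $F$. Each plan in $S$ uses fewer than $s$ phases and at most one node per phase.*

*Proof.* Take $\xi$ from Lemma 3. Our set will contain $0$, so assume that the support has $d\ge1$ slots. Declare these slots open, and put $\delta_j=j/s^2$.

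For $j=d,d-1,\dots,2$, choose the pair $a,b$ with least $\bar K_{ab}$ among the $j$ open slots, breaking ties by a fixed order. Transfer with

$$\beta=\xi_a-\delta_j\lfloor\xi_a/\delta_j\rfloor,\qquad \alpha=\min\{\delta_j-\beta,\ \xi_b\}.$$

At either endpoint, one of the two shares is an integer multiple of $\delta_j$, possibly zero. Close that slot. By (10), the step loses at most $\frac14\delta_j^2(2/j+s^{-2})\le s^{-3}$. At step $j=1$, round the last share down to a multiple of $\delta_1$, which loses at most $s^{-2}$. The rounding loses at most $2/s^2$ in total.

Given the cohesive sequence, the pair chosen at each step depends only on the set of open slots. Hence there are at most $2^{d-1}$ possible closing orders. The slot closed at step $j$ has share $jg_j/s^2$, where the $g_j$ are nonnegative integers with $\sum_jjg_j\le s^2$. Let $S$ consist of the plans obtained from all cohesive sequences, all these orders and all such vectors $g$.

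The unit cubes based at the vectors $g$ have disjoint interiors. Since $d<s$, they lie in $\{g\ge0:\sum_jjg_j\le2s^2\}$, which has volume $(2s^2)^d/(d!)^2$. Now use Lemma 4 with $\ell=d-1$, together with $s^{d-1}/(d-1)!\le s^d/d!$. This gives

$$|S|\le2np\sum_{d=1}^{p}\Big(\frac{s^d}{d!}\Big)^5\le2np\Big(\sum_{d=1}^p\frac{s^d}{d!}\Big)^5\le2np\,C^5. \qquad ∎$$

The set $S$ is easy to list. Every nonempty prefix of a cohesive sequence is cohesive, so depth-first search finds all the sequences. For each extension, only the at most $1/\lambda$ slots $b$ with $K_{a_0b}\ge\lambda$ need to be tried. Given these lists of slots, the enumeration takes $np\,C^{O(1)}$ operations and lookups in $K$, since $s\le C$.

### 5.2 The Case of Competing Camps

For rational $\epsilon\in(0,1]$, set

$$\Lambda=(1+k)^2\Gamma^2,\qquad s=\big\lceil6\sqrt{\Lambda/\epsilon}\,\big\rceil,\qquad C=\min\{e^s,(1+s)^p\}. \tag{11}$$

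**Theorem 1.** *For every general instance, an $\epsilon$-equilibrium can be computed deterministically in time $(C|I|)^{O(1)}$. This is at most*

$$\exp\!\Big(O\big((1+k)e^{k/2}/\sqrt\epsilon\big)\Big)\cdot|I|^{O(1)},$$

*with absolute implied constants. Each camp mixes over at most $2np\,C^5$ plans. Each plan invests in fewer than $s$ phases and on at most one node per phase.*

*Proof.* Compute $K$ from (7) and list the set $S$ of Lemma 5. Restrict the good camp to $k_gS$ and the bad camp to $k_bS$. Solve this finite zero-sum game exactly by linear programming, obtaining $(\mu_g,\mu_b)$. All matrices involved are rational, of size polynomial in $|I|$ and $C$. This gives the running time.

By Lemma 2, the function

$$F(\xi)=\frac{\mathbb E_{y\sim\mu_b}\,u(k_g\xi,y)}{\Lambda R}$$

is admissible. No plan in $k_gS$ improves on $\mu_g$ against $\mu_b$. By Lemma 5, no feasible plan improves on it by more than $27\Lambda R/s^2\le\epsilon R$. For the bad camp, apply the same argument to $-\mathbb E_{x\sim\mu_g}u(x,k_b\xi)/(\Lambda R)$. ∎

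**Remark 1.** With a fixed budget, each plan is active in only $O(1/\sqrt\epsilon)$ phases, however many are available. The running time stays polynomial even for $\epsilon=1/\log^2|I|$. In the two-phase setting of [1], the budget need not be fixed, because $C$ is then polynomial in $k$ and $1/\epsilon$.

### 5.3 The Case of Large Networks

The list of plans is linear in $n$, but $L$, $K$ and the payoff matrix may be dense. For standard instances we can avoid forming them. We use the algorithm of Grigoriadis and Khachiyan [14]. Given an $M\times M$ zero-sum game with entries in $[-1,1]$, it finds $\delta$-optimal strategies for both players with an expected $O(\delta^{-2}M\log M)$ operations and entry evaluations.

**Theorem 2.** *Consider a standard instance with $\sum_jw_{ij}\le1-\sigma$ for all $i$, where $\sigma>0$. A randomized algorithm finds an $\epsilon$-equilibrium with an expected*

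$$(n+m)\,\big(pC\log(2n)/\sigma\big)^{O(1)}$$

*arithmetic operations.*

*Proof.* Put $\delta=s^{-2}$ and $H=\lceil\sigma^{-1}\ln(2np/(\sigma\delta))\rceil$. Then $(1-\sigma)^H\le\sigma\delta/(2np)$.

*Approximating $c$ and $\rho$.* Replace $\Delta$ by $\sum_{j<H}\mathbf w^j=\Delta-\mathbf w^H\Delta$ in the formulas for $r^{(t+1)}$ and for $c^{(q)}=W^0(\Delta W^0)^{q-1}v^{(0)}$. This takes $O(pH)$ sparse matrix–vector products. We have $\|\Delta\|_\infty\le1/\sigma$, and the proof of Lemma 1 gives $\|\Delta W^0\|_\infty\le1$. By telescoping, every entry changes by at most $np(1-\sigma)^H/\sigma\le\delta$. Since $r_i^{(1)}\ge1$, we have $\theta_i\le R$. The resulting vectors therefore satisfy

$$\|\tilde c\|_\infty\le1,\qquad \|c-\tilde c\|_\infty\le\delta,\qquad 0\le\tilde\rho\le\rho,\qquad \|\rho-\tilde\rho\|_\infty\le\delta R .$$

*Approximating $L$.* Let $V_q$ be the matrix of coefficients of $z$ in $v^{(q)}$. It is nonnegative, with row sums at most 1 by the proof of Lemma 1. It satisfies

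$$V_q=\mathbf wV_q+W^0V_{q-1}+J_q,\qquad V_0=0,$$

where $J_q$ has entry $\theta_i$ at $(i,(i,q))$ and zeros elsewhere. For each phase in turn, iterate this equation $H$ times from zero, using the computed approximation of $V_{q-1}$. After every iteration, delete the entries below $\delta'=\delta/(2pH)$.

All iterates lie entrywise between $0$ and $V_q$. So each row has at most $1/\delta'$ nonzero entries, and an iteration costs $O((n+m)/\delta')$ operations. Let $\varepsilon'$ be the largest entry error in $V_{q-1}$. Induction using (1) bounds the entry error after $j$ iterations by $\varepsilon'+(1-\sigma)^j+j\delta'$. Thus the final error in every phase is at most $\delta$.

Row $(i,q)$ of $L$ is $w_{ii}^0$ times row $i$ of $V_{q-1}$. We obtain a sparse $\tilde L$ that satisfies (5) and is entrywise within $\delta$ of $L$.

*Comparing the games.* Let $\tilde z$ solve (8) with $\tilde c,\tilde L$, and put $\tilde u=\tilde\rho^\top\tilde z$. Then

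$$z-\tilde z=(\mathbf I-DL)^{-1}D\big[c-\tilde c+(L-\tilde L)\tilde z\big].$$

The bounds (9) apply to both games, so

$$|u-u_0-\tilde u|\le R\Gamma\cdot\frac k2\cdot2\Gamma\delta+2\Gamma\delta R\le2\Lambda\delta R. \tag{12}$$

*Solving the new game.* Define $\tilde Q$ from $\tilde L$ as in (7). Approximate $\tilde Q^p\tilde L$ by $p$ left multiplications, deleting entries below $\delta/p$ after each. Left multiplication by $\tilde Q$ does not increase the largest entry error. The result is a sparse interaction matrix $\hat K$ with $\tilde Q^p\tilde L\le\hat K+\delta$ entrywise.

By Lemma 2, the scaled utilities of the new game are admissible for $\hat K$. List the corresponding set $S$. A payoff on $k_gS\times k_bS$ needs $O(s^2)$ operations and lookups, because $\tilde z$ vanishes on slots without investment. By (9), dividing payoffs by $2\Gamma\|\tilde\rho\|_\infty$ places them in $[-1,1]$. Apply [14] with accuracy $\delta$.

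In the new game, a deviation within the lists gains at most $4\Gamma\delta R$. By Lemma 5, allowing arbitrary plans adds at most $27\Lambda\delta R$. By (12), returning to $u$ adds at most $4\Lambda\delta R$. The total is at most $35\Lambda\delta R\le\epsilon R$. Every step meets the stated operation bound. ∎

## 6 Dependency of the Running Time on Phases, Accuracy and Budget

Our lower bounds use a single camp, so $k_b=0$. They apply to the problem of *estimating $\max_xu(x,0)$ within $\epsilon R$*. The expected utility of an $\epsilon$-equilibrium is such an estimate.

Both reductions use the theorem of Motzkin and Straus [12]. If a graph $G$ has clique number $\omega$, then

$$\max\Big\{\sum_{ij\in E(G)}\xi_i\xi_j:\ \xi\ge0,\ \sum_i\xi_i=t\Big\}=\frac{t^2}2\Big(1-\frac1\omega\Big). \tag{13}$$

### 6.1 The Case of Standard Instances

In Multicoloured Clique, we are given a graph on $\nu$ vertices, properly coloured with $p$ colours, and asked whether $\omega=p$. This problem is NP-hard. Under the Exponential Time Hypothesis (ETH), it has no $f(p)\nu^{o(p)}$-time algorithm for any computable $f$ [15, Chapters 13–14].

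**Theorem 3.** *Consider standard instances with $k_g=2$, $k_b=0$ and $v^{(0)}=0$, with $p$ part of the input. Estimating the optimum within $\epsilon R$ is NP-hard for $\epsilon=n^{-20}$. Under ETH, it cannot be done in time $f(p)(|I|/\epsilon)^{o(p)}$ for any computable $f$.*

*Proof.* Let vertex $i$ have colour $q_i\in\{1,\dots,p\}$. We may assume that $2\le p\le\nu$ and that $\nu$ exceeds a large absolute constant. All implied constants below are absolute. We use $p$ phases, and arrange that vertex $i$ is most valuable in phase $q_i$.

*Construction.* Each vertex $i$ becomes a node with two additional follower nodes, so $n=3\nu$. Every node has bias weight $\alpha=2p/(2p+1)$; note that $\alpha^p>1/2$. Put $f_i=1/(p+q_i-\frac12)$. A follower of $i$ gives weight $f_i/2\le1-\alpha$ to $i$, and weight zero to the camps.

Without further edges, the centrality $r_i^{(t+1)}$ would be

$$\bar r_i(t)=\alpha^t\big(1+f_i(t+1)\big)\in[\tfrac12,2]\qquad(0\le t<p).$$

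Put $t_i=p-q_i$. A direct calculation gives

$$\bar r_i(t+1)-\bar r_i(t)=\frac{\alpha^tf_i}{2p+1}\Big(t_i-t-\frac12\Big).$$

So $\bar r_i$ has its unique maximum at $t_i$, with margin at least $1/(24p^2)$.

Let $\eta=\nu^{-7}$. For each edge $ij$ with $d=q_i-q_j>0$, set

$$w_{ij}=\frac{\eta\,\bar r_j(t_j)}{d\,\alpha^d}\le4\eta .$$

All other network weights are zero. This fixes the actual centralities, which do not depend on $\Theta$. For each vertex node, set $\theta_i=\tau/r_i^{(t_i+1)}$, where $\tau=\nu^{-10}$. Since $r_i^{(t_i+1)}\ge\bar r_i(t_i)\ge1/2$, constraint (1) holds for large $\nu$. The construction takes polynomial time.

*The coefficients.* Let $B$ be the block of $\mathbf w$ on the vertex nodes. Its row and column sums are at most $4\eta\nu$. For $1\le d\le p$, use the expansion

$$\Delta^d=\sum_{j\ge0}\binom{d+j-1}j\mathbf w^j,\qquad \binom{d+j-1}j\le p^j .$$

On the vertex block, this gives $\Delta^d=\mathbf I+dB+O(\eta^2\nu^4)$ entrywise.

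Column $i$ of $\mathbf w$ sums to $f_i+O(\eta\nu)$. No node listens to a follower, so for $j\ge2$, column $i$ of $\mathbf w^j$ sums to at most $(1/p+4\eta\nu)(4\eta\nu)^{j-1}$. Hence column $i$ of $\Delta^d$ sums to $1+df_i+O(\eta\nu^2)$, and

$$r_i^{(t+1)}=\bar r_i(t)+O(\nu^{-5}).$$

Call $(i,q_i)$ a *peak slot*. By (6), we have the following facts.

- Every peak slot has $\rho_a=\tau$. Every other slot has $0\le\rho_a\le\tau(1-\Omega(\nu^{-2}))$. Thus $R=\tau$.
- Every entry of $L$ is $O(\tau)$.
- For $q_i>q_j$, the entry of $L$ between the two peak slots is $\tau\eta\,(\mathbf 1[ij\in E(G)]+O(\nu^{-3}))$.

*The optimum.* Write $x=2\xi$ with $\xi\in\Sigma$. Equation (8) becomes $z=\xi+\operatorname{diag}(\xi)Lz$. The matrix $\operatorname{diag}(\xi)L$ has $\ell_1$ operator norm $O(\tau)$, so

$$\frac uR=\sum_a\frac{\rho_a}R\,\xi_a+\sum_{a,b}\frac{\rho_a}R\,L_{ab}\,\xi_a\xi_b+O(\tau^2).$$

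Let $\mu$ be the total share on peak slots. The first sum is at most $1-\Omega(\nu^{-2})(1-\mu)$. The terms of the second sum that involve other slots contribute only $O(\tau)(1-\mu)$, which cannot make up this loss. Apply (13) to the remaining terms. Equal shares on the peak slots of a maximum clique attain the resulting bound, up to the error term. Hence

$$\max_x\frac{u(x,0)}R=1+\nu^{-17}\Big(\frac12-\frac1{2\omega}+O(\nu^{-3})\Big).$$

The cases $\omega=p$ and $\omega\le p-1$ differ by $\Omega(\nu^{-19})$. An estimate with $\epsilon=n^{-20}$ distinguishes them, and both claims follow. ∎

### 6.2 The Case of General Instances

We use Gap-ETH [16, 17] in the following form. There are constants $\gamma,\delta_0\in(0,1)$ such that no $O(2^{\delta_0M})$-time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which at most $(1-\gamma)M$ clauses can be satisfied. We may take $\gamma$ rational.

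**Theorem 4.** *Assume Gap-ETH. There is a constant $c_0>0$ such that the following holds for every integer $k\ge2$. On general instances with $k_g=k$ and $k_b=0$, no algorithm estimates the optimum within $\epsilon R$ in time*

$$\exp\!\big(c_0\,2^{k/160}/\sqrt\epsilon\big)\cdot|I|^{O(1)} .$$

*Proof.* Karp's reduction [18] turns a formula into a graph $G$ on $\nu$ vertices, with $M\le\nu\le3M$. Its clique number $\omega$ is the largest number of simultaneously satisfiable clauses. Put

$$\kappa=k/2,\qquad \ell=\lfloor(k-2)/80\rfloor,\qquad \eta=1/(20\nu).$$

Since $k$ is fixed, we may assume that $\nu$ is large, and in particular that $e^{\eta\kappa}\le1+\gamma/2$.

*Construction.* Nodes $1,\dots,\ell$ form a chain, and nodes $\ell+1,\dots,n=\ell+\nu$ are the vertices of $G$. Define a matrix $P$ with the following nonzero entries:

- $P_{i,i-1}=1/20$ for $2\le i\le\ell$;
- $P_{i\ell}=1/20$ for $i>\ell$, if $\ell\ge1$;
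- $P_{ij}=\eta$ for adjacent vertices $i>j>\ell$.

Its row sums are at most $1/10$. Use $2n+1$ phases, with $v^{(0)}=0$. By default a node has bias weight 1 and all other weights zero, so it keeps its opinion. The exceptions are as follows.

- In phase $2i-1$, node $i$ has $w_{ii}^0=\theta_i=0$ and $w_{ij}=9P_{ij}$.
- In phase $2i$, node $i$ has $w_{ii}^0=\theta_i=1/3$ and $w_{ij}=-3P_{ij}$.
- In the last phase, all weights of the chain nodes are zero.

These weights satisfy (1), and only the slots $(i,2i)$ affect opinions. Write $z_i=z_i^{(2i)}$ and $\xi_i=x_i^{(2i)}/2$, so that $\sum_i\xi_i\le\kappa$.

We claim that node $i$ holds opinion $z_i/3$ from the end of phase $2i$ until the last phase begins. If this holds for all $j<i$, then $h_i^{(2i)}=\sum_jP_{ij}z_j$. The network term in phase $2i$ cancels this bias, which proves the claim by induction. Consequently $R=1/3$, and

$$z_i=\xi_i\Big(1+\sum_jP_{ij}z_j\Big),\qquad \frac uR=\sum_{i>\ell}z_i=g\,\Phi_G .$$

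Here $g=1+z_\ell/20$, with $g=1$ if $\ell=0$, and

$$\Phi_G=\sum_{d\ge1}\eta^{d-1}\sum_{\substack{i_1>\dots>i_d\\ \text{a path in }G}}\xi_{i_1}\cdots\xi_{i_d}.$$

The factor $g$ is a polynomial of degree $\ell$ in the chain investments, with nonnegative coefficients.

Let $\mathrm{OPT}(G)$ be the maximum of $u/R$. Let $G_0$ consist of an $M$-clique and $\nu-M$ isolated vertices. If $\omega=M$, then $\mathrm{OPT}(G)\ge\mathrm{OPT}(G_0)$, because after relabelling every term of $\Phi_{G_0}$ occurs in $\Phi_G$.

*The gap.* Suppose instead that $\omega\le(1-\gamma)M$. Take an optimal plan for $G$, with factor $g$ and with $t=\sum_{i>\ell}\xi_i$. The inner sum of degree $d$ in $\Phi_G$ is at most $t^d/d!$. So $\Phi_G\le te^{\eta t}\le2t$, and $\mathrm{OPT}(G)\le2gt$.

Compare this plan with two others. Setting $\xi_i=40$ on each chain node and $\xi_i=1$ on one vertex is feasible, and gives $2gt\ge2^\ell$. Multiplying the optimal chain investments by $1-1/\kappa$ leaves a unit for one vertex, and retains a factor of at least $(1-\ell/\kappa)g\ge g/2$. This gives $2gt\ge g/2$. Hence $t\ge1/4$ and

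$$gt^2\ge2^\ell/8. \tag{14}$$

Applying (13) to the quadratic term gives

$$\Phi_G\le\frac{e^{\eta t}-1}\eta-\frac{\eta t^2}{2\omega}.$$

In the instance for $G_0$, keep the chain investments and spread $t$ equally over the clique. For every $d\ge1$, we have $\binom Md(t/M)^d\ge\frac{t^d}{d!}\big(1-\binom d2/M\big)$. Summing over $d$ gives

$$\Phi_{G_0}\ge\frac{e^{\eta t}-1}\eta-\frac{\eta t^2e^{\eta t}}{2M}.$$

Since $1/\omega\ge(1+\gamma)/M$, these bounds and (14) yield

$$\mathrm{OPT}(G_0)-\mathrm{OPT}(G)\ge\frac{\gamma\eta\,gt^2}{4M}\ge\frac{\gamma\,2^\ell}{640\,\nu^2}.$$

*The running time.* Take $\epsilon=\gamma2^\ell/(3200\nu^2)$, so that this gap is at least $5\epsilon$. Estimates for $G$ and $G_0$ then distinguish the two kinds of formulas. Since $\ell\ge k/80-2$ and $\nu\le3M$,

$$2^{k/160}/\sqrt\epsilon\le342\,M/\sqrt\gamma .$$

For a sufficiently small $c_0$, depending only on $\gamma$ and $\delta_0$, the assumed algorithm contradicts Gap-ETH. ∎

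**Remark 2.** The two lower bounds correspond to the two terms in $C=\min\{e^s,(1+s)^p\}$. Theorem 3 shows that an exponent linear in $p$ is needed, even on standard instances. Theorem 4 shows that, on general instances, both the factor $1/\sqrt\epsilon$ in the exponent and the doubly exponential dependence on $k$ are needed for error $\epsilon R$.

## 7 Conclusion

For bounded budgets, the investment game with bias-dependent influence has an approximation scheme for any number of phases. It rests on one list of $np\,2^{O(1/\sqrt\epsilon)}$ plans that contains a near-best response to every strategy of the competitor. On standard instances whose network weights have row sums bounded away from 1, the computation is nearly linear in the network size. Unless P = NP, the dependence on $1/\epsilon$ cannot be polynomial. Under Gap-ETH, it is optimal for signed, phase-dependent weights.

Several questions remain. We do not know whether $1/\sqrt\epsilon$ is the right exponent when the weights are the same in all phases. Our constants grow quickly with the budget, so practical algorithms for large budgets will need further assumptions or a coarser unit of error. Finally, a cap on the investment per node can block the transfers in Lemma 3, and we have not treated that setting.

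## References

[1] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "Optimal multiphase investment strategies for influencing opinions in a social network," arXiv:1804.06081, 2018.

[2] S. Dhamal, W. Ben-Ameur, T. Chahed, and E. Altman, "A two phase investment game for competitive opinion dynamics in social networks," arXiv:1811.08291, 2018.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *Journal of Mathematical Sociology*, vol. 15, pp. 193–206, 1990.

[4] A. V. Proskurnikov, R. Tempo, M. Cao, and N. E. Friedkin, "Opinion evolution in time-varying social influence networks with prejudiced agents," arXiv:1704.06900, 2017.

[5] V. S. Varma, S. Lasaulce, J. Mounthanyvong, and I.-C. Morărescu, "Allocating marketing resources over social networks: A long-term analysis," *IEEE Control Systems Letters*, vol. 3, pp. 1002–1007, 2019.

[6] S. R. Etesami, "Open-loop equilibrium strategies for dynamic influence maximization game over social networks," arXiv:2107.05138, 2021.

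[7] M. Bastopcu, S. R. Etesami, and T. Başar, "Online and offline dynamic influence maximization games over social networks," arXiv:2309.14317, 2023.

[8] N. D. Stein, A. Ozdaglar, and P. A. Parrilo, "Separable and low-rank continuous games," arXiv:0707.3462, 2007.

[9] E. de Klerk, M. Laurent, and P. A. Parrilo, "A PTAS for the minimization of polynomials of fixed degree over the simplex," *Theoretical Computer Science*, vol. 361, pp. 210–225, 2006.

[10] E. de Klerk, M. Laurent, Z. Sun, and J. C. Vera, "On the convergence rate of grid search for polynomial optimization over the simplex," arXiv:1510.01163, 2015.

[11] S. Barman, "Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem," arXiv:1406.2296, 2014.

[12] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, pp. 533–540, 1965.

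[13] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *Journal of Combinatorial Optimization*, vol. 8, pp. 307–328, 2004.

[14] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters*, vol. 18, pp. 53–58, 1995.

[15] M. Cygan et al., *Parameterized Algorithms*. Springer, 2015.

[16] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[17] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proceedings of ICALP*, 2017.

[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972, pp. 85–103.
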